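\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Envy-Free and Nearly Strategy-Proof Allocation\\ with Limited Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial auctions with quasilinear agents whose values lie in $[0,1]$ and whose bundles contain at most $k$ units, at most $d$ of any one good. Tang and Subramanian gave an efficient, approximately envy-free mechanism that over-allocates each good by at most $k-1$ units, with an asymptotic incentive guarantee. We give a deterministic mechanism, running in time polynomial in the input length and $1/\eps$, that in \emph{every finite market} is exactly envy-free, attains the welfare of the linear programming relaxation, and lets no agent gain more than $\eps$ by misreporting. It over-allocates each good by
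\[
O\Big(\sqrt{dk}+\frac d\eps\log\Big(1+\frac kd\Big)\Big)
\]
units, whatever the numbers of agents, goods and types. A lottery version is exactly truthful in expectation and has envy at most $\eps/3$ in every outcome. For $k\ge2$ and $\eps\le10^{-4}$, the bound is optimal up to a constant factor among all deterministic, individually rational mechanisms without subsidies that have the same envy, welfare and incentive guarantees. We also show that, under individual rationality and no subsidies, exact truthfulness together with exact envy-freeness forces either a constant-fraction loss of welfare or over-allocation proportional to the supply, even for lotteries over two goods.
\end{abstract}

\section{Introduction}

A seller of spectrum licenses would like to allocate them efficiently, to charge prices at which no bidder envies another, and to give bidders no reason to misstate their values. Adjacent licenses are complements, so market-clearing prices need not exist. Even when they exist, a bidder who buys several licenses may lower their prices by understating her demand. This paper determines how much flexibility in the supply is needed to overcome both difficulties.

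The first difficulty is well understood when bundles have size at most $k$. Nguyen, Peivandi and Vohra \cite{NPV} implement any fractional allocation as a lottery that exceeds each supply by at most $k-1$. Tang and Subramanian \cite{TS} show that the dual prices of a slightly perturbed linear programming relaxation support every allocation in such a lottery. Their mechanism, POPT, is therefore approximately envy-free. Nguyen and Vohra \cite{NV} extend good-by-good bounds on excess demand to preferences that are close to substitutes. For bundles that are sets, the recent proof of the Koml\'os conjecture \cite{GFL1,GFL2} lowers the rounding error to $O(\sqrt k)$ by a known pairing argument \cite{LSV,AS,Ercan}.

Less is known about the second difficulty. The incentive guarantee of POPT holds in a limit where each of finitely many types is shared by more and more agents. Other large-market results use replication, random types or random supply \cite{RP,AB,CT}; see also \cite{EEV} for combinatorial assignment. Watt \cite{Watt} obtains price stability from strong monotonicity of demand. For worst-case markets, Hsu, Huang, Roth and Wu \cite{HHRW} obtain approximate truthfulness from differentially private dual prices, with error bounds that grow polynomially in the number of goods. Fractional VCG payments give exact truthfulness in expectation \cite{LS} but do not control envy. On the negative side, Cohen et al.\ \cite{CFFKO} and Feldman and Lai \cite{FL} show that truthfulness and envy-freeness are incompatible with \emph{exact} welfare maximization.

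We ask how many extra units of each good make a mechanism efficient, envy-free and $\eps$-strategy-proof at every profile of values in $[0,1]$. Suppose that a bundle contains at most $d$ units of any good, that $k\ge2$, and that $\eps\le10^{-4}$. For deterministic, individually rational mechanisms without subsidies, the answer is a constant times
\begin{equation}\label{eq:rho}
\rho=\sqrt{dk}+\frac d\eps\ln\Big(1+\frac kd\Big).
\end{equation}
The upper bound is Theorem~\ref{thm:main}. The lower bound, Theorem~\ref{thm:lower}, allows arbitrary payment rules and running times, and it covers a broad class of lotteries as well. The first term in \eqref{eq:rho} is the rounding error, for which we claim no novelty. Our contribution is the second term, in both directions. Theorem~\ref{thm:exact} adds that no lottery can make truthfulness and envy-freeness both exact while remaining individually rational, free of subsidies, nearly efficient and nearly feasible.

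Our mechanism, ROPT (Reserve-priced OPT), adds to the linear program a small stock of extra units at geometrically increasing reserve prices. Geometric prices are familiar from online auctions \cite{BGN}, and the link between elasticity and price stability appears in \cite{Watt}. Here the seller provides the elasticity, so nothing has to be assumed about demand. We show that one report moves the price of \emph{every} bundle, capped at $1$, by at most $\eps$. For the lower bound, we raise the values of a group of agents in an adaptive order that keeps their payoffs from falling, although efficiency requires them to fall. We then make logarithmically many such markets share one allowance of extra units.

Section~\ref{sec:setup} describes the mechanism and states the main theorem. Section~\ref{sec:analysis} compares it with POPT and gives the lower bounds. Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

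\section{Mechanism Setup}\label{sec:setup}

The mechanism has a deterministic version and a lottery version. We list its steps and then treat them in turn.

\medskip
\noindent\textbf{\underline{ROPT mechanism:}}
\begin{enumerate}
\item Form the linear program (RLP), in which extra units are offered at reserve prices.
\item Compute an optimal solution $x$ and optimal dual prices $p$.
\item Round $x$ to an allocation $X$, either without lowering welfare (deterministic version) or at random with marginals $x$ (lottery version).
\item Charge agent $i$ the amount $p\cdot X_i$ (deterministic version) or the discounted amount \eqref{eq:pay} (lottery version).
\end{enumerate}

\subsection{The Linear Programming Problem}

A \emph{market} consists of a set $N$ of agents, a set $G$ of goods and integer supplies $s_j\ge1$. Fix integers $1\le d\le k$. The set of bundles is
\[
\B=\Big\{B\in\mathbb Z_+^G:\ \sum_jB_j\le k,\quad B_j\le d\text{ for all }j\Big\}.
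\]
The bundles of \cite{TS} are the case $d=k$, and $d=1$ means that bundles are sets. Agent $i$ has a valuation $u_i:\B\to[0,1]$ with $u_i(0)=0$. Reports have the same form. Thus the mechanism knows an upper bound on the values and nothing else about them. For running times, reports are tables of rational numbers; for fixed $k$ a table has $O(|G|^k)$ entries.

An \emph{outcome} gives each agent a bundle $X_i$ and a payment $\pi_i$. Her payoff is $u_i(X_i)-\pi_i$, and the welfare is $\sum_iu_i(X_i)$.

\begin{definition}
An outcome \emph{over-allocates by at most $R$} if $\sum_iX_{ij}\le s_j+R$ for all $j$. It is \emph{individually rational} if all payoffs are nonnegative, and it has \emph{no subsidies} if all payments are nonnegative. It is \emph{$\eps$-envy-free} if
\[
u_i(X_i)-\pi_i\ge u_i(X_{i'})-\pi_{i'}-\eps\qquad\text{for all }i,i'\in N.
\]
A mechanism is \emph{$\eps$-strategy-proof} if, whatever the others report, no agent can raise her expected payoff by more than $\eps$ by misreporting. For $\eps=0$ we say \emph{envy-free} and \emph{truthful in expectation}.
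\end{definition}

For a distribution $x_i$ on $\B$, write $u_i(x_i)=\sum_Bu_i(B)x_i(B)$. Let $y_i=\sum_Bx_i(B)B$ be the expected bundle and $\ell=\sum_iy_i$ the vector of \emph{loads}. Let $\LP(s)$ be the maximum of $\sum_iu_i(x_i)$ subject to $\ell\le s$, and let $\OPT(s)\le\LP(s)$ be the maximum over integral allocations.

Fix a rational $\eps\in(0,1]$ and put
\[
\gamma=\frac\eps6,\qquad
\theta_r=\frac{(1+\gamma)^r-1}{k}\quad(r\ge0),\qquad
D(t)=\min\{d,\lfloor1/t\rfloor\},\quad D(0)=d.
\]
No agent buys more than $D(t)$ units of a good whose price is $t$. Let $T$ be the largest index with $\theta_T<1$. For each good and each $r=1,\dots,T$, we offer a \emph{tranche} of $D(\theta_{r-1})$ extra units at the reserve price $\theta_r$:
\begin{equation}
\begin{array}{cll}
\displaystyle\max_{x,z\ge0}&\displaystyle\sum_{i\in N}u_i(x_i)-\sum_{j\in G}\sum_{r=1}^T\theta_rz_{jr}\\[3ex]
\text{s.t.}&\sum_{B\in\B}x_i(B)=1&\forall i\in N,\\[1ex]
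&\ell_j\le s_j+\sum_{r=1}^Tz_{jr}&\forall j\in G,\\[1ex]
&z_{jr}\le D(\theta_{r-1})&\forall j\in G,\ 1\le r\le T.
\end{array}\tag{RLP}
\end{equation}
Let $W$ be its optimal value. Taking $z=0$ shows that $W\ge\LP(s)$.

\subsection{Obtaining Integral Solutions}

We use the following algorithmic form of the Koml\'os theorem.

\begin{theorem}[Guo, Fang and Lu {\cite[Theorem 1.1]{GFL2}}]\label{thm:komlos}
There are an absolute constant $K$ and a deterministic polynomial-time algorithm that, given vectors $v_1,\dots,v_n$ of Euclidean norm at most $1$, finds signs $\xi_a\in\{-1,1\}$ with $\|\sum_a\xi_av_a\|_\infty\le K$.
\end{theorem}

In \cite{GFL2}, $K=8272$ and arithmetic operations have unit cost. A refinement by Li has $K=99$ and polynomial bit complexity on rational input, as reported in \cite[Section 1.2]{GFL2} and \cite[Section 1.5]{Ercan}. All our other steps have polynomial bit complexity.

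\begin{proposition}\label{prop:round}
Let $x=(x_i)$ be rational distributions on $\B$ with loads $\ell$. In expected polynomial time one can sample an allocation $X$ with $\Pr[X_i=B]=x_i(B)$ such that, in every outcome,
\begin{equation}\label{eq:round}
\sum_iX_{ij}\le\lceil\ell_j\rceil+\min\{k-1,\ 1+K\sqrt{2dk}\}\qquad\text{for all }j.
\end{equation}
In deterministic polynomial time one can find an allocation satisfying \eqref{eq:round}, $x_i(X_i)>0$ for all $i$, and $\sum_iu_i(X_i)\ge\sum_iu_i(x_i)$.
\end{proposition}

The bound $k-1$ is due to \cite{NPV}. The other bound combines Theorem~\ref{thm:komlos} with binary rounding \cite{LSV} in the paired form used in \cite{AS,Ercan}. Appendix~\ref{app:round} gives both arguments, because we need exact marginals.

\subsection{ROPT Prices}

\subsubsection{Dual Solutions as Supporting Prices}

Let $(x,z)$ be optimal for (RLP), and let $p\ge0$ be optimal multipliers for its supply constraints. Put $V_i(p)=\max_{B\in\B}(u_i(B)-p\cdot B)\ge0$. Complementary slackness gives:
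\begin{itemize}
\item[(C1)] If $x_i(B)>0$, then $u_i(B)-p\cdot B=V_i(p)$.
\item[(C2)] If $\theta_r<p_j$, then $z_{jr}=D(\theta_{r-1})$. If $\theta_r>p_j$, then $z_{jr}=0$.
\item[(C3)] If $p_j>0$, then $\ell_j=s_j+\sum_rz_{jr}$.
\end{itemize}
Rounding uses only bundles in the support of $x$. By (C1), each agent therefore receives a bundle that she likes best at prices $p$.

\subsubsection{Dual Solutions as Stable Prices}

The next theorem is the purpose of the tranches. It holds for every choice of optimal solutions, so no perturbation or tie-breaking rule is needed.

\begin{theorem}\label{thm:stable}
Let $p$ and $p'$ be optimal dual prices of (RLP) for two profiles that differ in the report of one agent. Then
\[
\big|\min\{1,p\cdot B\}-\min\{1,p'\cdot B\}\big|\le\eps\qquad\text{for all }B\in\B.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:prices}.\end{proof}

\subsubsection{Discounted Prices as VCG Payments}

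Let $W_{-i}$ be the optimal value of (RLP) without agent $i$. Let $\underline p_j$ be the largest $\theta_r$, $r\ge0$, strictly below $p_j$, with $\underline p_j=0$ if $p_j=0$.

\begin{proposition}\label{prop:vcg}
For each $i$ there is $\lambda_i\in[0,1]$ with
$W-W_{-i}-V_i(p)=\lambda_i\,(p-\underline p)\cdot y_i$.
Moreover, $(p-\underline p)\cdot B\le\eps/3$ whenever $x_i(B)>0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:prices}.\end{proof}

The lottery version charges
\begin{equation}\label{eq:pay}
\pi_i=\big((1-\lambda_i)p+\lambda_i\underline p\big)\cdot X_i.
\end{equation}
In expectation this is the VCG payment for (RLP), which gives truthfulness as in \cite{LS}.

\subsection{Summary of the ROPT Mechanism}

\begin{theorem}[Main theorem]\label{thm:main}
Let $1\le d\le k$, let $\eps\in(0,1]$ be rational, let values and reports lie in $[0,1]$, and put
\[
R=\Big\lfloor\frac{19d}{\eps}\ln\Big(1+\frac kd\Big)+\min\{k-1,\ 1+K\sqrt{2dk}\}\Big\rfloor=O(\rho).
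\]
In every market, both versions of ROPT over-allocate by at most $R$ and run in time polynomial in the input length and $1/\eps$ (in expectation for the lottery). Under truthful reports, every outcome is individually rational and has no subsidies. Its allocation is optimal for the relaxation with some supplies $\bar s_j\le s_j+R$, and $p$ is an optimal dual price vector for that relaxation. In addition:
\begin{itemize}
\item[(a)] The deterministic version is envy-free, has welfare at least $\LP(s)$, and is $\eps$-strategy-proof. If $q$ agents misreport together, none gains more than $q\eps$.
\item[(b)] The lottery version is $\eps/3$-envy-free in every outcome, has expected welfare at least $\LP(s)$, and is truthful in expectation.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Comparison with POPT}

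The statement about $\bar s$ in Theorem~\ref{thm:main} is the counterpart of \cite[Theorem 2.2]{TS}. The incentive guarantee now holds at every profile. The asymptotic guarantee is also retained, in exact form. Suppose that every type is held by at least $2+\sum_j(s_j+R)$ agents. Whatever agent $i$ reports, some other agent of her type receives the empty bundle. By (C1), no bundle then gives $i$ a positive payoff at the dual prices, so she gains nothing in the deterministic version.

For $d=1$ and large $k$, the over-allocation improves as well. It is $O(\sqrt k)$ with $\eps$ of order $(\log k)/\sqrt k$, and it stays below $k-1$ with $\eps=O((\log k)/k)$. For $d=k$ our bound is $O(k/\eps)$, which exceeds $k-1$; Theorem~\ref{thm:lower} shows that this increase is necessary. A seller who cannot add any units can hold them back instead.

\begin{corollary}\label{cor:feasible}
Suppose that $s_j\ge\sigma>R$ for all $j$. Run with supplies $s_j-R$, ROPT never over-allocates, keeps the envy and incentive guarantees of Theorem~\ref{thm:main}, and has (expected) welfare at least $(1-R/\sigma)\LP(s)$.
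\end{corollary}
\begin{proof}
Scale an optimal fractional allocation by $1-R/\sigma$ and put the remaining mass on the empty bundle. Its loads are at most $s_j-R$.
\end{proof}

\subsection{Analysis of Over-Allocation}

Our lower bound applies to the following class.

\begin{definition}\label{def:regular}
A mechanism is \emph{$\eps$-regular} if it is $\eps$-strategy-proof and, at every truthful profile:
\begin{itemize}
\item[(i)] every outcome is $\eps$-envy-free, has no subsidies, and has all payoffs at least $-\eps$;
\item[(ii)] the payoffs of an agent in any two outcomes differ by at most $\eps$.
\end{itemize}
A \emph{mixture} draws an $\eps$-regular mechanism at random, independently of the reports.
\end{definition}

Condition (ii) is vacuous for deterministic mechanisms. Both conditions hold for any lottery whose allocations are all supported, to within $\eps$, by one system of nonnegative item prices that the agents pay. Both versions of ROPT are $\eps$-regular, since a truthful agent's payoff always lies in $[V_i(p),V_i(p)+\eps/3]$.

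\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for $k\ge2$, $1\le d\le k$ and $0<\eps\le10^{-4}$.
\begin{itemize}
\item[(a)] There is a market in which every mixture of $\eps$-regular mechanisms with expected welfare at least $\LP(s)$ at every profile over-allocates some good by at least $c_0\rho$ in some outcome. With $\OPT(s)$ in place of $\LP(s)$, the statement holds with the bound $c_0(d/\eps)\ln(1+k/d)$.
\item[(b)] For every $\sigma\ge\max\{k,\rho\}$ there is a market with all supplies at least $\sigma$ in which every mixture of $\eps$-regular mechanisms that never over-allocates has, at some profile, expected welfare at most $(1-c_0\rho/\sigma)\LP(s)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Thus, in these ranges and in this class, Theorem~\ref{thm:main} and Corollary~\ref{cor:feasible} have the right dependence on all their parameters. The restriction $k\ge2$ is needed: for $k=1$, the minimum Walrasian prices are truthful and envy-free with no over-allocation \cite{Leonard}.

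\subsection{Exact Strategy-Proofness with Exact Envy-Freeness}

Each version of ROPT makes one of these two properties exact. They cannot both be exact, even if condition (ii) is dropped and envy is measured only in expectation.

\begin{theorem}\label{thm:exact}
Let $k=2$ and $d=1$, and let $\sigma$ be a positive multiple of $4$. Consider the market with two goods of supply $\sigma$ and $3\sigma/2$ agents. Suppose that a mechanism is truthful in expectation and that, at every truthful profile, expected payments and expected payoffs are nonnegative and
\[
\E[u_i(X_i)-\pi_i]\ge\E[u_i(X_{i'})-\pi_{i'}]\qquad\text{for all }i,i'.
\]
If it over-allocates by at most $R'\ge0$, then at some profile with $\OPT(s)\le\sigma$ its expected welfare is at most $\OPT(s)-\sigma/192+R'$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

So such a mechanism either over-allocates by more than $\sigma/384$ or loses at least a $1/384$ fraction of the optimal welfare, however large the market is.

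\section{Conclusion and Future Improvements}\label{sec:conclusion}

For bounded values, a stock of extra units that does not grow with the market makes supporting prices insensitive to any single report. The stock used by ROPT has the optimal order among regular mechanisms when $k\ge2$ and $\eps\le10^{-4}$.

Two questions remain open. For lotteries that violate condition (ii) of Definition~\ref{def:regular} and are not mixtures, we rule out $\eps=0$ but do not determine the best dependence on $\eps$. We also do not know whether the exact truthfulness of the lottery version can be achieved deterministically with the same bounds on envy, welfare and over-allocation.

\appendix
\section*{APPENDIX}

\section{Proof of Proposition \ref{prop:round}}\label{app:round}

We give two procedures and run the one with the smaller bound. Each step of either procedure replaces the current point by an endpoint of a segment that contains it, and zero variables stay zero. Choosing the endpoint at random so as to preserve the mean gives the lottery. Choosing the endpoint with the larger welfare gives the deterministic statement.

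\paragraph{The bound $k-1$.}
Let $\ell$ denote the initial loads. Call good $j$ \emph{critical} if
\[
\sum_{(i,B):\,x_i(B)>0}B_j\ge\lceil\ell_j\rceil+k.
\]
A good that is not critical never becomes critical, and its final load is at most $\lceil\ell_j\rceil+k-1$. We keep the load of every critical good equal to $\ell_j$.

Let $F\ne\emptyset$ be the set of fractional variables, belonging to $n_F$ agents, and let $C$ be the set of critical goods. Each $j\in C$ satisfies $\sum_{(i,B)\in F}B_j(1-x_i(B))\ge k$. Hence
\[
k|C|\le\sum_{(i,B)\in F}\Big(\sum_{j\in C}B_j\Big)(1-x_i(B))\le k(|F|-n_F).
\]
Consider the $|C|+n_F\le|F|$ homogeneous equations on $\mathbb R^F$ which say that the critical loads and each agent's total do not change. If $|C|+n_F=|F|$, then every bundle occurring in $F$ has exactly $k$ units of critical goods. In that case the sum of the equations for goods is $k$ times the sum of the equations for agents. So there is always a nonzero solution.

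Move along this solution, in either direction, until a variable reaches zero. There are at most $|N||\B|$ steps. The direction can be taken to be an integer vector of polynomial length, and a step multiplies the common denominator of $x$ by one of its entries. Bit lengths therefore stay polynomial.

\paragraph{The bound $1+K\sqrt{2dk}$.}
Let $m$ be the least integer with $2^m\ge d|N||\B|$. If an agent has a variable that is not a multiple of $2^{-m}$, she has two. Shift mass between them, in either direction, until one first becomes a multiple, and repeat. No variable crosses a multiple of $2^{-m}$, so each load changes by at most $1$ in total.

For $t=m,m-1,\dots,1$, suppose that all variables are multiples of $2^{-t}$. Each agent has an even number of odd multiples; pair them. A pair of bundles $(B,B')$ satisfies
\[
\|B-B'\|_2^2\le\|B\|_2^2+\|B'\|_2^2\le2dk.
\]
Apply Theorem~\ref{thm:komlos} to the differences of all pairs of all agents, divided by $\sqrt{2dk}$. For a pair with sign $\xi$, move mass $\xi2^{-t}$ from $B'$ to $B$. The other endpoint of the segment is obtained by reversing all signs. At both endpoints the variables are nonnegative multiples of $2^{-(t-1)}$, and each load has changed by at most $2^{-t}K\sqrt{2dk}$. Summing over $t$ proves the bound.\qed

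\section{Proofs of Theorem \ref{thm:stable} and Proposition \ref{prop:vcg}}\label{app:prices}

Call a bundle $B$ \emph{affordable at $p$} if $p\cdot B\le1$. By (C1), every bundle in the support of $x$ is affordable. Every convex combination $w$ of affordable bundles satisfies
\begin{equation}\label{eq:afford}
w_j\le D(p_j)\ \text{ for all }j,\qquad \sum_j(p_j+1/k)\,w_j\le2.
\end{equation}
If $p_j>0$, then $\ell_j\ge1$ by (C3), so an affordable bundle contains $j$. Hence $p_j\le1$ for all $j$.

Since $\theta_{r+1}-\theta_r=\gamma(\theta_r+1/k)$, we also have, for $0\le a\le b\le1$,
\begin{equation}\label{eq:gap}
\text{if no reserve price lies strictly between $a$ and $b$, then}\quad b-a\le\gamma(a+1/k).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let agent $i$ change her report, and use primes for the second profile. Put $\delta=p-p'$, $y=y_i$ and $y'=y_i'$. By symmetry, it suffices to prove that $\delta\cdot B\le6\gamma$ for every $B$ that is affordable at $p'$.

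For an agent $a\ne i$, (C1) gives
\[
u_a(x_a)-p\cdot y_a\ge u_a(x_a')-p\cdot y_a',\qquad
u_a(x_a')-p'\cdot y_a'\ge u_a(x_a)-p'\cdot y_a.
\]
Adding these, $\delta\cdot(y_a'-y_a)\ge0$. Summing over $a\ne i$ gives
\[
\delta\cdot B\le\sum_jQ_j,\qquad\text{where}\quad Q_j=\delta_j\big(B_j+y_j-y_j'-(\ell_j-\ell_j')\big).
\]
We claim that
\begin{equation}\label{eq:Q}
Q_j\le\gamma(p_j'+1/k)(B_j+y_j')+\gamma(p_j+1/k)\,y_j.
\end{equation}
By \eqref{eq:afford}, the right sides sum to at most $6\gamma$, so the claim proves the theorem. It is trivial if $\delta_j=0$.

\emph{Case $p_j>p_j'$.} Every $r$ has $\theta_r<p_j$ or $\theta_r>p_j'$, so $z_{jr}\ge z_{jr}'$ by (C2). By (C2), (C3) and feasibility of the primed solution,
\begin{equation}\label{eq:load}
\ell_j-\ell_j'\ge\sum_{r:\ p_j'<\theta_r<p_j}D(\theta_{r-1}).
\end{equation}
The function $D$ is nonincreasing, so every term is at least $D(p_j)\ge y_j$. The first term has $\theta_{r-1}\le p_j'$, so it is also at least $D(p_j')\ge B_j$.
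\begin{itemize}
\item If the sum has two or more terms, then $\ell_j-\ell_j'\ge B_j+y_j$ and $Q_j\le0$.
\item If it has one term, then $Q_j\le\delta_j\min\{B_j,y_j\}$. Applying \eqref{eq:gap} on each side of that reserve price gives $\delta_j\le\gamma(p_j'+1/k)+\gamma(p_j+1/k)$, and \eqref{eq:Q} follows.
\item If it is empty, then $Q_j\le\delta_j(B_j+y_j)$ and $\delta_j\le\gamma(p_j'+1/k)$, and \eqref{eq:Q} follows.
\end{itemize}

\emph{Case $p_j<p_j'$.} Here $Q_j\le|\delta_j|\big(y_j'-(\ell_j'-\ell_j)\big)$. Apply \eqref{eq:load} with the profiles exchanged. If a reserve price lies strictly between $p_j$ and $p_j'$, then $\ell_j'-\ell_j\ge D(p_j')\ge y_j'$ and $Q_j\le0$. Otherwise $\ell_j'\ge\ell_j$ and $|\delta_j|\le\gamma(p_j'+1/k)$, so $Q_j\le\gamma(p_j'+1/k)y_j'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vcg}]
Strong duality gives
\[
W=\sum_{a\in N}V_a(p)+p\cdot s+\sum_{j,r}D(\theta_{r-1})(p_j-\theta_r)^+.
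\]
Weak duality for the program without $i$, at the same prices, gives $W_{-i}\le W-V_i(p)$.

For the other direction, delete agent $i$ from $(x,z)$. If $\underline p_j=\theta_r>0$, then $z_{jr}=D(\theta_{r-1})\ge D(p_j)\ge y_{ij}$, so we can lower $z_{jr}$ by $y_{ij}$ and remain feasible. Hence
\[
W_{-i}\ge W-u_i(x_i)+\underline p\cdot y_i=W-V_i(p)-(p-\underline p)\cdot y_i.
\]
The two inequalities give $\lambda_i$. Finally, \eqref{eq:gap} gives $p_j-\underline p_j\le\gamma(p_j+1/k)$. By \eqref{eq:afford}, $(p-\underline p)\cdot B\le2\gamma=\eps/3$ for every affordable $B$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Over-allocation and running time.}
Let $S=\sum_{r=0}^{T-1}D(\theta_r)$ be the number of extra units of each good. At most $1+\ln(1+k/d)/\ln(1+\gamma)$ indices have $\theta_r\le1/d$, and each contributes $d$. Since $\theta_{r+1}\ge(1+\gamma)\theta_r$ and $D(t)\le1/t$, the others contribute at most $d(1+1/\gamma)$ in total. Using $\ln(1+\gamma)\ge\eps/7$ and $\ln(1+k/d)\ge\ln2$, we get
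\[
S\le\frac d\eps\Big(8+7\ln\Big(1+\frac kd\Big)\Big)\le\frac{19d}\eps\ln\Big(1+\frac kd\Big).
\]
As $S$ is an integer, $\lceil\ell_j\rceil\le s_j+S$. Proposition~\ref{prop:round} now bounds the over-allocation by $R$. There are $T=O(\log(1+k)/\eps)$ reserve prices, each of polynomial bit length. The mechanism solves at most $|N|+1$ linear programs and rounds once.

\paragraph{Welfare, prices and envy.}
We have $\sum_iu_i(x_i)\ge W\ge\LP(s)$, so the welfare claims follow from Proposition~\ref{prop:round}. By (C1), $u_i(X_i)-p\cdot X_i=V_i(p)\ge0$ in every outcome. Thus the payments $p\cdot X_i$ are envy-free and individually rational. The payments \eqref{eq:pay} are nonnegative and are lower than these by at most $\eps/3$. They are therefore individually rational and $\eps/3$-envy-free.

Put $\bar s_j=\sum_iX_{ij}$ if $p_j>0$, and $\bar s_j=\max\{s_j,\sum_iX_{ij}\}$ otherwise. Then $X$ and $p$ satisfy complementary slackness for the relaxation with supplies $\bar s$, so both are optimal for it.

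\paragraph{Incentives in the deterministic version.}
Suppose that $q$ agents, including $i$, misreport, that the prices change from $p$ to $p'$, and that $i$ receives $B$. Change their reports one at a time and apply Theorem~\ref{thm:stable}:
\[
u_i(B)-p'\cdot B\le u_i(B)-\min\{1,p\cdot B\}+q\eps\le V_i(p)+q\eps.
\]
The last step uses $u_i(B)\le1$ and $V_i(p)\ge0$. Her payoff without the misreports is $V_i(p)$.

\paragraph{Incentives in the lottery version.}
Let agent $i$ have valuation $u_i$ and report $\hat u_i$. Let $x,z,p,W$ be computed from the reports. By Proposition~\ref{prop:vcg} and (C1), her expected payment is $\hat u_i(x_i)-W+W_{-i}$. Her expected payoff is therefore
\[
\big[u_i(x_i)+W-\hat u_i(x_i)\big]-W_{-i}.
\]
The bracket is the objective of (RLP) for her true valuation, evaluated at $(x,z)$. Neither the feasible region nor $W_{-i}$ depends on her report. So the truthful report is optimal.\qed

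\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $e=\min\{d,\lfloor k/2\rfloor\}$, so that $d/3\le e\le d$. We construct one market for each term of $\rho$. Both contain $Z\ge0$ \emph{fillers}. A filler has value $1$ for a bundle that contains at least $e$ units of every good, and value $0$ otherwise. Throughout, the mechanism over-allocates by at most $R'\ge0$, and $U_i$ is the expected payoff of agent $i$ at the truthful profile under discussion.

\subsection{The First Market}

Let $h\ge1$ be an integer and $L=\lfloor\log_3(1+k/e)\rfloor\ge1$. The goods are the nonzero vectors $j\in\{0,1,2\}^L$, with supplies
\[
s_j=e\big(Z+4h\,|\{b:j_b\ne0\}|\big).
\]
Since $e(3^L-1)\le k$, the bundle with $e$ units of every good belongs to $\B$.

For $b=1,\dots,L$ and $a=1,2$, the \emph{lot} $A_b^a$ consists of $e$ units of every good with $j_b=a$. Let $c_b(B)\in\{0,1,2\}$ count the lots $A_b^1,A_b^2$ contained in $B$. An agent of \emph{block} $b$ with type $(v_1,v_2)$ values $B$ at $0$, $v_1$ or $v_2$ according as $c_b(B)$ is $0$, $1$ or $2$. Each block contains:
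\begin{itemize}
\item $4h$ \emph{switchers}, with types $(\frac12,\frac12+t)$ for parameters $t\in[0,\frac12]$;
\item $h$ \emph{upper probes}, of type $(\frac38,\frac34)$;
\item $h$ \emph{lower probes}, of type $(\frac1{16},\frac18)$.
\end{itemize}
A block is \emph{low} if all its switchers have $t=0$, and \emph{high} if all have $t=\frac12$.

Consider the $2^L$ profiles in which every block is low or high. We define a benchmark allocation for each. In a low block, give both lots to every probe and one lot to every switcher, half of them each lot. In a high block, give both lots to every switcher. Let $\Phi_b^*\le4h$ be the resulting value of block $b$. Each lot is used $4h$ times, so all fillers can also be served. Thus
\[
\OPT(s)\ge Z+\sum_b\Phi_b^*.
\]

For an outcome of the mechanism, let $C_b=\sum_{i\in\text{block }b}c_b(X_i)$ and put
\[
\Phi_b=\sum_{i\in\text{block }b}u_i(X_i)-\big(C_b/2-4h\big)^+,\qquad
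\Gamma_b=\Phi_b^*-\E\Phi_b.
\]
So $\Gamma_b$ is the deficit of block $b$ when it is charged for the extra lots it uses. The first lemma says that all blocks draw on the same allowance $R'$.

\begin{lemma}\label{lem:share}
The welfare of every outcome is at most $Z+R'/e+\sum_b\Phi_b$.
\end{lemma}
\begin{proof}
Let $f$ fillers be served. Let $\alpha_b^a$ count the agents of block $b$ whose bundle contains $A_b^a$. Define $j$ by letting $j_b$ maximize $\alpha_b^a$ over $a$ if that maximum exceeds $4h$, and $j_b=0$ otherwise. We claim that
\[
f+\sum_b\big(\max_a\alpha_b^a-4h\big)^+\le Z+R'/e.
\]
If $j=0$, this follows from $f\le Z$. Otherwise it follows because the load on good $j$ is at least $e\big(f+\sum_{b:j_b\ne0}\alpha_b^{j_b}\big)$ and at most $s_j+R'$. Now use $\max_a\alpha_b^a\ge C_b/2$.
\end{proof}

Fix a block $b$ and the states of the other blocks. Write $\Gamma^{\rm lo}$ and $\Gamma^{\rm hi}$ for $\Gamma_b$ when $b$ is low and high. Small deficits force the switchers' payoffs to fall as their values rise.

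\begin{lemma}\label{lem:drop}
Let $\eps\ge0$. Suppose that expected payments are nonnegative, that $U_i\ge-\eps$, and that $U_i\ge\E[u_i(X_{i'})-\pi_{i'}]-\eps$ for all $i,i'$. Then every switcher $i$ of block $b$ has
\[
U_i\ge\frac38-\frac{3\Gamma^{\rm lo}}h-2\eps\ \text{ when $b$ is low},\qquad
U_i\le\frac14+\frac{3\Gamma^{\rm hi}}h+\eps\ \text{ when $b$ is high}.
\]
\end{lemma}
\begin{proof}
When the block is low, the benchmark gives each of its agents her maximum value. A lower probe without a lot falls short by $\frac18$. Hence some lower probe $i'$ has $\Pr[c_b(X_{i'})=0]\le8\Gamma^{\rm lo}/h$. A switcher values any bundle that contains a lot at least $\frac38$ more than $i'$ does, and both value the other bundles at $0$. So
\[
U_i\ge U_{i'}+\tfrac38\big(1-8\Gamma^{\rm lo}/h\big)-\eps,
\]
which gives the first bound.

When the block is high,
\[
\Phi_b^*-\Phi_b\ge\sum_{i\in\text{block }b}\big(c_b(X_i)/2-u_i(X_i)\big).
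\]
All terms are nonnegative, and the term of an upper probe is $c_b(X_i)/8$. Hence some upper probe $i'$ has $\E c_b(X_{i'})\le8\Gamma^{\rm hi}/h$. Her expected payment is nonnegative, so $U_{i'}\le3\Gamma^{\rm hi}/h$. She values every bundle at most $\frac14$ less than a switcher does, so $U_{i'}\ge U_i-\frac14-\eps$. This gives the second bound.
\end{proof}

The next lemma shows that the payoffs of a small group cannot fall by much.

\begin{lemma}\label{lem:leap}
Consider an $\eps$-regular mechanism, and fix all reports except those of the $n=4h$ switchers of block $b$. For every integer $J\ge1$, the largest expected payoff of a switcher when $b$ is high is at least the smallest when $b$ is low, minus
\[
\frac n{2J}+(4J+6n)\eps.
\]
\end{lemma}
\begin{proof}
Put $\tau=1/(2J)$, and say that a switcher is at \emph{level} $m\in\{0,\dots,J\}$ if her parameter is $m\tau$. We pass from the low state to the high state by raising one switcher at a time. Each switcher is either \emph{active} or \emph{retired}, and retired switchers are at level $J$. The levels occupied by active switchers always form an interval of integers. One active switcher at the highest of these levels is the \emph{leader}, and we track the leader's expected payoff.

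Initially all switchers are active at level $0$, and the leader is arbitrary. Let the current leader be $i$, at level $m$, with expected payoff $U$. We make one of two moves.

\emph{Jump.} Suppose that $m<J$ and that $c_b(X_i)\le1$ in some outcome. Let $i'$ be an active switcher at the lowest active level, possibly $i$ herself. In that outcome $i'$ and $i$ have the same value for $X_i$, so the payoff of $i'$ is at least that of $i$ minus $\eps$. By condition (ii) of Definition~\ref{def:regular}, each of these payoffs is within $\eps$ of its expectation. Hence $U_{i'}\ge U-3\eps$. Raise $i'$ to level $m+1$ and make her the leader. Her values have not decreased, and she could report her old type. So her new expected payoff is at least $U-4\eps$.

\emph{Retirement.} Otherwise $m=J$, or $i$ receives both lots in every outcome. Raise $i$ to level $J$ and retire her. She could report her old type, so her new expected payoff is at least $U+(J-m)\tau-\eps$. If no active switcher remains, stop. Otherwise choose a new leader, who is at level at least $m-1$. The new leader values every bundle at most $(J-m+1)\tau$ less than $i$ now does. By $\eps$-envy-freeness, her expected payoff is at least $U-\tau-2\eps$.

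Both moves keep the active levels an interval. A jump raises the leader's level by one, a retirement lowers it by at most one, and it never exceeds $J$. So the process stops, in the high state, after $n$ retirements and at most $J+n$ jumps. The last switcher to retire has expected payoff at least that of the first leader minus $n(\tau+2\eps)+4(J+n)\eps$.
\end{proof}

Now take $h=\lfloor10^{-4}/\eps\rfloor$ and $J=16n$. The loss in Lemma~\ref{lem:leap} is $\frac1{32}+280h\eps$. Together with Lemma~\ref{lem:drop}, this gives
\[
\frac{3(\Gamma^{\rm lo}+\Gamma^{\rm hi})}h\ge\frac18-3\eps-\frac1{32}-280h\eps\ge\frac3{32}-283h\eps\ge\frac1{16}.
\]
This holds for every block and all states of the other blocks. So the average of $\sum_b\Gamma_b$ over the $2^L$ profiles is at least $Lh/96$. That bound is linear in the mechanism, so it holds for mixtures too. By Lemma~\ref{lem:share}, at some profile
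\begin{equation}\label{eq:first}
\E[\text{welfare}]\le V-\frac{Lh}{96}+\frac{R'}e,\qquad\text{where } V=Z+\sum_b\Phi_b^*\le\min\{\OPT(s),\,Z+4hL\}.
\end{equation}
Our choices of $e$, $L$ and $h$ give $eLh=\Theta\big((d/\eps)\ln(1+k/d)\big)$, with absolute constants.

\subsection{The Second Market}

This is the standard Hadamard example from discrepancy theory. If $k<4e$, then $\sqrt{dk}\le2d$, so $\rho=O(eLh)$ and no second market is needed. Otherwise let $n\ge2$ be the largest power of two with $2en\le k$, and let $H$ be an $n\times n$ Hadamard matrix.

The goods are the pairs $(j,\pm1)$ for $1\le j\le n$, each with supply $e(Z+n/2)$. Besides the fillers there are $n$ agents. For $\xi=\pm1$, let $A_i^\xi$ consist of $e$ units of each good $(j,\xi H_{ij})$. Agent $i$ has value $1$ for bundles that contain $A_i^{1}$ or $A_i^{-1}$, and $0$ otherwise. Giving her each of these with weight $\frac12$ shows that $\LP(s)\ge Z+n$.

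In any outcome, choose $\xi_i=\pm1$ so that $X_i$ contains $A_i^{\xi_i}$, or put $\xi_i=0$ if this is impossible. Let $n'$ of the $\xi_i$ be nonzero. Since $\|H^{\mathsf T}\xi\|_2^2=nn'$, some $j$ has $|\sum_i\xi_iH_{ij}|\ge\sqrt{n'}$. So one of the goods $(j,\pm1)$ is used by at least $(n'+\sqrt{n'})/2$ of these agents. At most $Z+n/2+R'/e-(n'+\sqrt{n'})/2$ fillers are then served. The function $n'-\sqrt{n'}$ is nondecreasing on the nonnegative integers, so
\begin{equation}\label{eq:second}
\text{welfare}\le V-\frac{\sqrt n}2+\frac{R'}e,\qquad\text{where }V=Z+n\le\LP(s).
\end{equation}
Since $n>k/(4e)$, we have $e\sqrt n/2\ge\sqrt{dk}/7$.

\subsection{Completing the Proof}

Let $\Delta$ be $Lh/96$ in the first market and $\sqrt n/2$ in the second. Use the market with the larger $\Delta$, so that $e\Delta=\Omega(\rho)$.

For (a), take $Z=0$. Expected welfare at least $\LP(s)\ge V$ forces $R'\ge e\Delta$, by \eqref{eq:first} or \eqref{eq:second}. The statement about $\OPT(s)$ follows from \eqref{eq:first} alone.

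For (b), take $Z=\lceil\sigma/e\rceil$ and $R'=0$. All supplies are at least $\sigma$, and $eV=O(\sigma+\rho+k)=O(\sigma)$. At some profile the expected welfare is at most $V-\Delta\le(1-\Delta/V)\LP(s)$, and $\Delta/V=\Omega(\rho/\sigma)$.\qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Use the first market of Appendix~\ref{app:lower} with $e=L=1$, $Z=0$ and $h=\sigma/4$. It has two goods of supply $\sigma$ and $6h$ agents. No agent has value more than $\frac12$ per unit, so $\OPT(s)\le\sigma$. By envy-freeness in expectation, agents of the same type have the same expected payoff.

\begin{lemma}\label{lem:cluster}
Let $P$ be a nonempty set of switchers, and fix the reports of all other agents. Let $f(t)$ be the common expected payoff of the agents in $P$ when they all have parameter $t$. Then $f$ is nondecreasing on $[0,\frac12]$.
\end{lemma}
\begin{proof}
We use induction on $|P|$, for all fixed reports at once. For $|P|=1$ the claim follows from truthfulness.

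Let $|P|\ge2$, and fix $i\in P$ and $t<\frac12$. For $0\le\eta\le\frac12-t$, give agent $i$ the parameter $t+\eta$ and the rest of $P$ the parameter $t$. Let $\phi(\eta)$ be her expected payoff and $g(\eta)$ the probability that she receives both goods. Truthfulness gives
\[
\phi(\eta)\ge\phi(\eta')+(\eta-\eta')g(\eta')\qquad\text{for all }\eta,\eta'.
\]
So $g$ and $\phi$ are nondecreasing. Letting $\eta'\downarrow0$ and using $\phi(0)=f(t)$, we get $\phi(\eta)\ge f(t)+\eta g(0+)$ for $\eta>0$.

The other agents of $P$ do not envy $i$, so their expected payoff is at least $\phi(\eta)-\eta g(\eta)$. By induction, it does not fall when they too are raised to $t+\eta$. Therefore
\[
f(t+\eta)\ge f(t)-\eta\big(g(\eta)-g(0+)\big).
\]
Since $0\le g\le1$, the function $\psi(t)=f(t)+t$ is nondecreasing. Since $g(\eta)\to g(0+)$, its derivative is at least $1$ at every $t<\frac12$ where it exists. By Lebesgue's theorem, a nondecreasing function is differentiable almost everywhere and satisfies $\psi(t_2)-\psi(t_1)\ge\int_{t_1}^{t_2}\psi'$. Hence $f(t_2)\ge f(t_1)$ whenever $t_1\le t_2$.
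\end{proof}

Apply Lemma~\ref{lem:cluster} to all the switchers, and Lemma~\ref{lem:drop} with $\eps=0$. This gives $3(\Gamma^{\rm lo}+\Gamma^{\rm hi})/h\ge\frac18$. So in one of the two states the deficit is at least $h/48=\sigma/192$. By Lemma~\ref{lem:share}, the expected welfare in that state is at most $\OPT(s)-\sigma/192+R'$.\qed

\end{document}
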